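\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the optimal learning rate decay\\ in the spherical Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering the learning rate removes noise from an optimizer but also slows its descent. For Langevin dynamics on the spherical Sherrington--Kirkpatrick landscape with learning rate $\eta_0t^{-\beta}$, d'Ascoli, Refinetti and Biroli obtained from an ansatz a two-term law for the loss, which makes $\beta=1/2$ optimal. We give a short and elementary proof of this law, with both constants. The spherical constraint is a linear integral equation for one function $g(s)$, and $(sg)'$ solves the same equation with a different source. One contraction estimate, used twice, then gives the result for constant, power-law and $1/t$ schedules at once. The same equation yields the crossover time and the final rate of convergence when a signal is planted. The value $2/5$ predicted for $p$-spin landscapes with $p>2$ rests on a conjectured relaxation exponent and is not proved here.
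\end{abstract}

\section*{Introduction}

In a strongly convex problem, a noisy gradient method does best with a learning rate of order $1/t$. A high-dimensional random landscape has many nearly flat directions, and such a schedule leaves too little time to descend along them. D'Ascoli, Refinetti and Biroli~\cite{DRB} quantified this effect. Their central analytical result is an explicit law for the loss of the spherical Sherrington--Kirkpatrick (SK) model. This paper proves that law.

\paragraph{Setup}
Let $J$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centred Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. The loss is $\loss(x)=-\frac12x^\top Ax$, with $A=J/\sqrt N$ until Section~\ref{sec:signal}. At a time $t_0>0$ we draw $x$ uniformly from the sphere $\|x\|^2=N$, and then run
\begin{equation}\label{eq:langevin}
\dd x=-\eta(t)\big(\nabla\loss(x)+z_N(t)\,x\big)\,\dd t+\eta(t)\sqrt{2T}\,\dd B .
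\end{equation}
Here $B$ is a standard Brownian motion, $T>0$ is the temperature and $\eta>0$ is the learning rate. Brackets $\av{\cdot}$ average over $B$ and the starting point, at fixed $J$.

The constraint can be imposed in two ways. In the calculations of~\cite{DRB} it holds \emph{in mean}: the multiplier $z_N$ does not depend on the noise and is fixed by $\av{\|x\|^2}=N$. We work with this version and write $\ell_N=\av{\loss}/N$. One can also hold every path \emph{exactly} on the sphere. Appendix~\ref{app:sphere} shows that both versions have the same loss as $N\to\infty$.

\paragraph{Contributions}
Theorem~\ref{thm:main} establishes the law of~\cite[Sec.~2.1]{DRB}, for the multiplier as well as the loss. It identifies the optimization term even when the noise term is much larger.

The derivation in~\cite[App.~B]{DRB} postulates the form of the multiplier, once for $\beta<1$ and once for $\beta=1$. It then fits a constant using the constraint with the noise part left out, although that part carries a fixed fraction of the norm. We keep the noise and make no ansatz. The proof is short because it only has to show that a certain logarithmic derivative \emph{converges}; the edge of the spectrum then dictates the limit. It uses no Laplace inversion, Tauberian theorem or two-time mean-field equation, and it does not distinguish cases in $\beta$.

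Two complements follow. The inverse square root schedule, suitably scaled, is optimal in a class much larger than power laws. With a planted signal and the constraint in mean, we prove the two phases found in~\cite{DRB}, with corrected constants (Theorem~\ref{thm:signal}). We do not prove the predictions of~\cite{DRB} for tensor models; see Section~\ref{sec:pspin}.

\paragraph{Related work}
Exponentiating the multiplier to get a linear Volterra equation is classical. Cugliandolo and Dean~\cite{CD} solved the spherical SK dynamics in this way at constant temperature, and also studied temperature jumps. Ben Arous, Dembo and Guionnet~\cite{BDG} gave a rigorous analysis with a soft constraint. Both works use Laplace transforms, which no longer solve the equation when the temperature varies continuously. Picone, Henkel and Richert~\cite{PHR} treated the spherical ferromagnet with a time-dependent temperature above the critical point. We know of no earlier complete proof of the law in~\cite{DRB} for a decaying learning rate.

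Our function space and its convolution rule come from the theory of subexponential densities of Chover, Ney and Wainger~\cite{CNW}. The contraction estimate is a form of Kesten's bound~\cite[Ch.~IV]{AN}; see~\cite{AGR} for such methods in Volterra equations. We prove the little we need. The step we add is to apply this estimate a second time, to $(sg)'$.

For spiked matrices at constant learning rate, see~\cite{LSS} for warm starts and~\cite{CGS} for recovery from a random start in time $O(\log N)$. Optimal schedules for regression models with power-law spectra are studied in~\cite{BM,Li}.

\section{Speed and noise in a single quadratic mode}\label{sec:mode}

Following~\cite[App.~C]{DRB}, we introduce a clock and an effective temperature,
\[
s(t)=\int_{t_0}^t\eta,\qquad \theta(s(t))=T\eta(t).
\]
In this clock, Eq.~\eqref{eq:langevin} reads $\dd x=(A-z_N)x\,\dd s+\sqrt{2\theta}\,\dd B$, with a new Brownian motion. Primes denote derivatives in $s$, and $(a*b)(s)=\int_0^sa(u)b(s-u)\,\dd u$.

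Consider one mode of curvature $\epsilon\in\mathbb R$, obeying $\dd y=-\epsilon y\,\dd s+\sqrt{\phi(s)}\,\dd B$ with $\av{y(0)^2}=1$. It\^o's formula gives $\av{y^2}'=-2\epsilon\av{y^2}+\phi$, so
\begin{equation}\label{eq:mode}
\av{y(s)^2}=e^{-2\epsilon s}+\int_0^s\phi(u)\,e^{-2\epsilon(s-u)}\,\dd u .
\end{equation}
The first term rewards a fast clock and the second a weak noise. The SK model will reduce to an average of~\eqref{eq:mode} over curvatures.

We call a $C^1$ schedule \emph{admissible} if, as $t\to\infty$,
\begin{equation}\label{eq:adm}
s\to\infty,\qquad\theta(s)\to\theta_\infty<1,\qquad s\,\theta'(s)\to0 .
\end{equation}
For $\eta=\eta_0t^{-\beta}$ one has $s\theta'=-\beta Ts/t$. Hence every $0<\beta\le1$ is admissible, and so is $\beta=0$ in the low-temperature phase $\eta_0T<1$.

\section{The best decay rate in a random landscape}\label{sec:random}

\subsection{The spherical Sherrington--Kirkpatrick model}

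We use two facts about $A=J/\sqrt N$. Almost surely, its empirical spectral law converges to the semicircle law $\rho(\dd\mu)=\frac1{2\pi}\sqrt{4-\mu^2}\,\dd\mu$ on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$~\cite{AGZ,BY}. In particular the limiting ground state loss is $\ell_\GS=-1$.

\begin{theorem}\label{thm:main}
For each $t$, the multiplier $z_N(t)$ and the loss $\ell_N(t)$ converge almost surely to deterministic limits $z(t)$ and $\ell(t)$. Under the exact constraint, $\loss(x(t))/N\to\ell(t)$ in probability. For every admissible schedule, as $t\to\infty$,
\begin{equation}\label{eq:law}
z(t)=2-\frac{3+o(1)}{4s(t)},\qquad
\ell(t)-\ell_\GS=\frac{T\eta(t)}2+\frac{3+o(1)}{8s(t)} .
\end{equation}
In particular, for $\eta=\eta_0t^{-\beta}$, with $\eta_0T<1$ if $\beta=0$,
\begin{equation}\label{eq:power}
\ell(t)-\ell_\GS=\frac{\eta_0T}{2t^\beta}+(1+o(1))\times
\begin{cases}
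\dfrac{3(1-\beta)}{8\eta_0t^{1-\beta}},&0\le\beta<1,\\[3mm]
\dfrac{3}{8\eta_0\log t},&\beta=1 .
\end{cases}
\end{equation}
\end{theorem}

\paragraph{Reducing the dynamics to one equation}
Put $\lambda=2$ and work in an eigenbasis of $H=\lambda I-A$, with eigenvalues $\epsilon_i$. Define
\[
g_N(s)=\exp\Big(2\int_0^s(z_N-\lambda)\Big),\qquad
k_N(s)=\frac1N\sum_ie^{-2\epsilon_is},\qquad
e_N=\frac{\av{x^\top Hx}}N=2\ell_N+\lambda .
\]
The vector $y=\sqrt{g_N}\,x$ obeys $\dd y=-Hy\,\dd s+\sqrt{2\theta g_N}\,\dd B$, so each coordinate satisfies~\eqref{eq:mode} with $\phi=2\theta g_N$. Average over $i$, first with weight $1$ and then with weight $-2\epsilon_i$. By the constraint,
\begin{equation}\label{eq:finite}
g_N=k_N+(2\theta g_N)*k_N,\qquad
-2e_Ng_N=k_N'+(2\theta g_N)*k_N'=g_N'-2\theta g_N .
\end{equation}
The last equality is the derivative of the first equation. That equation has a unique continuous solution, by Picard iteration and Gronwall's lemma. The solution is $C^1$ and at least $k_N>0$, so it does define a multiplier $z_N$ which enforces the constraint.

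Almost surely $k_N\to k$ and $k_N'\to k'$ locally uniformly, where
\[
k(s)=\frac1{2\pi}\int_0^4e^{-2\epsilon s}\sqrt{\epsilon(4-\epsilon)}\,\dd\epsilon .
\]
By Gronwall's lemma $g_N$ converges locally uniformly, and then so does $g_N'$ by~\eqref{eq:finite}. The limits satisfy
\begin{equation}\label{eq:volterra}
g=k+(2\theta g)*k,\qquad z=2+\frac{g'}{2g},\qquad \ell-\ell_\GS=\frac\theta2-\frac{g'}{4g}.
\end{equation}
It remains to show that $sg'/g\to-3/2$.

\paragraph{Solving the equation at long times}
The kernel $k$ is positive and decreasing. The substitution $\epsilon=v/(2s)$, and Fubini's theorem for the last identity, give
\begin{equation}\label{eq:kernel}
k(s)\sim\frac{\Gamma(3/2)}{\pi(2s)^{3/2}},\qquad
-sk'(s)\sim\frac{\Gamma(5/2)}{\pi(2s)^{3/2}},\qquad
2\int_0^\infty k=\frac1{2\pi}\int_0^4\sqrt{\frac{4-\epsilon}\epsilon}\,\dd\epsilon=1 .
\end{equation}
Let $\A$ be the space of measurable functions $a$ on $[0,\infty)$ such that $a/k$ is bounded and has a limit $[a]$ at infinity. It is a Banach space for $\|a\|=\sup|a|/k$, and it is stable under multiplication by bounded functions that have a limit.

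\begin{lemma}\label{lem}
\textup{(i)} If $a,b\in\A$, then $a*b\in\A$ and $[a*b]=[a]\int_0^\infty b+[b]\int_0^\infty a$.

\textup{(ii)} Let $\theta\to\theta_\infty<1$. If $h$ is continuous and $h=F+(2\theta h)*k$ with $F\in\A$, then $h\in\A$.
\end{lemma}

\begin{proof}
(i) Cut the convolution at its midpoint:
\[
\frac{(a*b)(s)}{k(s)}=\int_0^{s/2}\Big(\frac{a(s-u)}{k(s)}\,b(u)+\frac{b(s-u)}{k(s)}\,a(u)\Big)\dd u .
\]
Since $k(s/2)/k(s)$ is bounded, the integrand is at most a constant times $k(u)$ in absolute value. It tends to $[a]b(u)+[b]a(u)$, and dominated convergence applies.

(ii) By (i), the positive operator $K_Ra=(2\theta a\mathbf 1_{[R,\infty)})*k$ acts on $\A$, and $[K_Rk]=\theta_\infty+\int_R^\infty2\theta k$. Fix $r\in(\theta_\infty,1)$ and choose $R_0$ with $[K_{R_0}k]<r$. Then $K_{R_0}k\le rk$ on $[R,\infty)$ for some $R\ge R_0$. The function $K_Rk$ is at most $K_{R_0}k$ and vanishes on $[0,R]$. Hence $K_Rk\le rk$ everywhere, that is, $\|K_R\|\le r$. Now
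\[
h=\tilde F+K_Rh,\qquad\text{where}\quad\tilde F=F+(2\theta h\mathbf 1_{[0,R)})*k\in\A .
\]
This equation has the solution $(1-K_R)^{-1}\tilde F\in\A$. By Gronwall's lemma it has no other locally bounded solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lemma gives $g\in\A$, and $[g]\ge1$ because $g\ge k$.

Write $Da=(sa)'$. Differentiating the identity $s(a*b)=(sa)*b+a*(sb)$ gives the product rule $D(a*b)=Da*b+a*Db$; there is no boundary term, since $sa$ and $sb$ vanish at $0$. Apply $D$ to the equation for $g$:
\[
Dg=\underbrace{Dk+(2\theta g)*Dk+(2s\theta'g)*k}_{F}+(2\theta\,Dg)*k .
\]
Here $F\in\A$ by~\eqref{eq:adm}, \eqref{eq:kernel} and part (i) of the lemma. So $Dg\in\A$ by part (ii).

Consequently $sg'/g=Dg/g-1$ has a finite limit $\alpha$, and integrating gives $\log g/\log s\to\alpha$. But $g\sim[g]\,k$ is of order $s^{-3/2}$, so $\alpha=-3/2$. With~\eqref{eq:volterra} this proves~\eqref{eq:law}. Eq.~\eqref{eq:power} follows from $s\sim\eta_0t^{1-\beta}/(1-\beta)$ for $\beta<1$ and $s\sim\eta_0\log t$ for $\beta=1$. The exact constraint is handled in Appendix~\ref{app:sphere}.
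\end{proof}

The noise thus changes the amplitude $[g]$ but not the exponent of $g$, and the amplitude cancels in $g'/g$. This explains why the noiseless computation of~\cite{DRB} finds the right constant.

\paragraph{Choosing the schedule}
By~\eqref{eq:power}, the excess loss has order $t^{-\min(\beta,1-\beta)}$ for $0<\beta<1$ and order $1/\log t$ for $\beta=1$. For the other exponents it does not tend to zero. To see this, take the limit in~\eqref{eq:finite}:
\[
4(\ell-\ell_\GS)\,g=|k'|+(2\theta g)*|k'|=2\theta g-g' .
\]
If $\beta>1$, the clock stops at a finite value, where $|k'|/g>0$. If $\beta=0$, then $g(s-u)\ge e^{-2\theta u}g(s)$, so $4(\ell-\ell_\GS)\ge2\theta\int_0^se^{-2\theta u}|k'(u)|\,\dd u$ at any temperature. Therefore
\[
\beta_{\mathrm{opt}}=\tfrac12 .
\]
At this exponent $\sqrt t\,(\ell-\ell_\GS)\to\eta_0T/2+3/(16\eta_0)$. The minimum is $\sqrt{3T/8}$, reached at $\eta_0=\sqrt{3/(8T)}$.

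No admissible schedule has a smaller value of $\limsup\sqrt t\,(\ell-\ell_\GS)$. Indeed, suppose $\ell-\ell_\GS\le c/\sqrt t$ for all large $t$. Then~\eqref{eq:law} forces $s\ge c'\sqrt t$ for some $c'>0$. The arithmetic--geometric mean inequality in~\eqref{eq:law} also gives $c^2/t\ge(3T/4+o(1))\,\eta/s$. Since $\eta/s=\dd\log s/\dd t$, integration yields $4c^2/(3T)\ge1/2$.

\paragraph{Curvature}
The effective Hessian $zI-A$ has lower spectral edge $z-2\sim-3/(4s)$. So unstable directions persist at all large times, as described in~\cite{DRB}.

\subsection{Higher-order landscapes}\label{sec:pspin}

For the $p$-spin model with $p>2$, the argument of~\cite{DRB} has two physical inputs. The noiseless loss is taken to approach the threshold $\ell_{\mathrm{th}}$ as $s^{-\gamma}$ with $\gamma=2/3$~\cite{Th}, and a small temperature is taken to add a term proportional to $\theta$. If one \emph{assumes} the resulting law $\ell-\ell_{\mathrm{th}}\asymp\theta+s^{-\gamma}$, the clock of Section~\ref{sec:mode} gives the exponent $\min(\beta,\gamma(1-\beta))$. It is largest at $\beta=\gamma/(1+\gamma)=2/5$.

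Theorem~\ref{thm:main} proves this law for $p=2$, with $\gamma=1$. Our argument needs a linear gradient and does not extend to $p>2$. There, Sellke~\cite{Se} proved that low-temperature Langevin dynamics reaches the threshold. The exponent $2/3$ has numerical support~\cite{Dyn} but, to our knowledge, no proof.

\section{Adding a signal: search, then convergence}\label{sec:signal}

Now let $A=\Delta J/\sqrt N+x^\star x^{\star\top}/N$, with $\|x^\star\|^2=N$ and $0<\Delta<1$. Denote its eigenvalues by $\lambda_1>\lambda_2\ge\cdots$. The following limits hold almost surely~\cite{BGN}: $\lambda_1\to1+\Delta^2$ and $\lambda_2\to2\Delta$; the spectral law tends to $\rho$ dilated by $\Delta$; and the squared cosine between $x^\star$ and the top eigenvector tends to $1-\Delta^2$. Thus
\[
\kappa_N=\lambda_1-\lambda_2\longrightarrow\kappa=(1-\Delta)^2 .
\]
In this section $\ell_\GS=-\lambda_1/2$. We measure recovery by $q=\av{x_1^2}/N$, where $x_1$ is the coordinate along the top eigenvector. Eq.~\eqref{eq:finite} holds at finite $N$ for any shift $\lambda$, and Appendix~\ref{app:signal} deduces the following from it.

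\begin{theorem}\label{thm:signal}
Impose the constraint in mean, and let $\eta=\eta_0t^{-\beta}$.

\textup{(a)} Let $0\le\beta\le1$, with $\eta_0T<\Delta$ if $\beta=0$. Fix $a>0$ and evaluate $q$ at $s=a\log N/(2\kappa)$. Almost surely, as $N\to\infty$, $q\to0$ if $a<1$, and $\liminf q>0$ if $a>1$.

\textup{(b)} At fixed $N\ge2$ and $J$, as $t\to\infty$,
\begin{align*}
\ell_N-\ell_\GS&\sim\Big(1-\frac1N\Big)\frac{\eta_0T}{2t^\beta}&&\text{if }0<\beta<1,\\
\ell_N-\ell_\GS&\asymp t^{-\min(1,\,2\eta_0\kappa_N)}&&\text{if }\beta=1\text{ and }2\eta_0\kappa_N\neq1 .
\end{align*}
\end{theorem}

\paragraph{Choosing the schedule}
By part (a), for $\beta<1$ the search ends at
\[
t_{\mathrm{cross}}\sim\Big(\frac{(1-\beta)\log N}{2\eta_0\kappa}\Big)^{1/(1-\beta)},
\]
and for $\beta=1$ it takes a power of $N$. A constant learning rate is therefore fastest in this phase. Part (b) depends only on the tail of the schedule, up to a shift of time. It favours $\beta=1$ with a prefactor above $1/(2\kappa_N)$. Together they give the two-step schedule proposed in~\cite{DRB}.

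Some details differ from~\cite[Sec.~3.1]{DRB}. There the outlier is placed at $1$, which gives the gap $1-2\Delta$, and $t_{\mathrm{cross}}$ lacks the factor $1-\beta$. In part (b) we claim only the leading behaviour, not the remainder terms displayed there.

\section*{Conclusion}

The loss of the spherical SK model is a thermal term plus the logarithmic derivative of one function $g$. Both $g$ and $(sg)'$ inherit the decay of the spectral kernel, and this alone gives the law of~\cite{DRB} and the optimal exponent $1/2$. For $p>2$ the kernel itself depends on the trajectory. Proving the relaxation law of Section~\ref{sec:pspin} in that case is the main problem left open.

\appendix
\numberwithin{equation}{section}

\section{Dynamics under the exact constraint}\label{app:sphere}

Let $H=2I-J/\sqrt N$ and $P=I-xx^\top/N$. In the clock $s$, Langevin dynamics on the sphere is the It\^o equation
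\[
\dd x=-PHx\,\dd s-\theta\,\frac{N-1}N\,x\,\dd s+\sqrt{2\theta}\,P\,\dd B .
\]
Fix a horizon $S$ and a matrix with $\|H\|\le5$, a bound which holds almost surely for large $N$. Constants below depend only on $S$ and the schedule. For symmetric $M$ put $Q_M=x^\top Mx/N$. We have $PHx=Hx-Q_Hx$ and $\Tr(PM)=\Tr M-Q_M$. So, when $M$ commutes with $H$, It\^o's formula gives
\[
\dd Q_M=\Big(-2Q_{HM}+2(Q_H-\theta)Q_M+\frac{2\theta}N\Tr M\Big)\dd s+\frac{2\sqrt{2\theta}}N\,PMx\cdot\dd B .
\]
The martingale has quadratic variation at most $8\theta\|M\|^2/N$ per unit time. At the uniform starting point, $Q_M$ has mean $\Tr M/N$ and variance at most $2\|M\|^2/N$.

Let $G(s)=\exp\big(2\int_0^s(\theta-Q_H)\big)$, which is bounded on $[0,S]$. Fix $s\le S$ and take $M(u)=H^je^{-2(s-u)H}$ with $j=0$ or $1$. The variation of $M(u)$ cancels the first drift term above, and that of $G$ cancels the second. The drift of $G(u)Q_{M(u)}$ is therefore $2\theta G\Tr M(u)/N$. Integrating over $[0,s]$ and using $Q_I=1$, we get
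\[
G=k_N+(2\theta G)*k_N+\mathcal E_0,\qquad
-2Q_HG=k_N'+(2\theta G)*k_N'+\mathcal E_1,
\]
with $\av{\mathcal E_j(s)^2}\le C/N$ for $s\le S$. Subtract~\eqref{eq:finite}. The first equation and Gronwall's lemma give $\av{|G-g_N|}\le C/\sqrt N$. The second then gives $\av{|Q_HG-e_Ng_N|}\le C/\sqrt N$. Since $|Q_H|\le5$ and $g_N\ge k_N\ge e^{-10S}$,
\[
\av{|\loss(x)/N-\ell_N|}=\tfrac12\av{|Q_H-e_N|}\le C/\sqrt N .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Dynamics of the spiked model}\label{app:signal}

We prove Theorem~\ref{thm:signal}. Take $\lambda=\lambda_1$ in~\eqref{eq:finite}. Then $\epsilon_1=0$, $\epsilon_i\ge\kappa_N$ for $i\ge2$, and $e_N=2(\ell_N-\ell_\GS)\ge0$. From~\eqref{eq:finite}, and from~\eqref{eq:mode} for the top mode,
\begin{equation}\label{eq:top}
k_N(s)\le g_N(s)\le\exp\Big(2\int_0^s\theta\Big),\qquad
q(s)=\frac{1+\int_0^s2\theta g_N}{Ng_N(s)} .
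\end{equation}

\paragraph{The search phase}
Fix $0<\nu<\kappa$ and $L\ge1$, and let $\omega(s)=e^{-2\nu s}+L/N$. For large $N$ we have $k_N\le\omega$. Moreover
\[
2\int_0^\infty e^{2\nu u}\Big(k_N(u)-\frac1N\Big)\dd u=\frac1N\sum_{i\ge2}\frac1{\epsilon_i-\nu}
\longrightarrow\int\frac{\rho(\dd\mu)}{\kappa-\nu+\Delta(2-\mu)}<\frac1\Delta ,
\]
by the last identity in~\eqref{eq:kernel}. Split $k_N$ into $k_N-1/N$ and $1/N$, and use $\omega(s-u)\le e^{2\nu u}\omega(s)$ on the first part. For large $N$ this gives
\[
2(\omega*k_N)(s)\le\Big(\frac1\Delta+\frac1{\nu L}+\frac{2s}N\Big)\omega(s).
\]
Since $\theta_\infty<\Delta$, we can choose $R$, $L$ and $r<1$, independent of $N$, such that $(2\theta\omega\mathbf 1_{[R,\infty)})*k_N\le r\omega$ on $[0,\sqrt N]$ for large $N$. By~\eqref{eq:top}, $g_N$ is bounded on $[0,R]$ uniformly in $N$, so $(2\theta g_N\mathbf 1_{[0,R)})*k_N\le C\omega$.

Hence $m=\max_{[0,\sqrt N]}g_N/\omega$ satisfies $m\le1+C+rm$, and is bounded uniformly in $N$. The numerator in~\eqref{eq:top} then lies between $1$ and a constant, so $q\asymp1/(Ng_N)$ on $[0,\sqrt N]$.

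Now let $s=a\log N/(2\kappa)$. If $a>1$, take $\nu=\kappa/a$. Then $Ng_N(s)\le m(1+L)$, so $q$ stays away from zero. If $a<1$, pick $\nu'$ with $\kappa<\nu'<\kappa/a$. A positive fraction of the $\epsilon_i$ lie below $\nu'$, so $Ng_N(s)\ge Nk_N(s)\ge cN^{1-a\nu'/\kappa}\to\infty$. This proves (a).

\paragraph{The convergence phase}
Fix $N$, and first let $0<\beta<1$. Since $\lambda-z_N=e_N-\theta$, the moments $v_i=\av{x_i^2}$ obey
\[
v_i'=2(e_N-\theta-\epsilon_i)v_i+2\theta .
\]
As $e_N\ge\kappa_N(1-q)$, the top mode satisfies $q'\ge2q\,(\kappa_N(1-q)-\theta)$. Because $q>0$ and $\theta\to0$, this forces $q\to1$, and so $e_N\to0$. Also $\theta'/\theta\to0$. For $i\ge2$ it follows that
\[
(v_i/\theta)'=2-(2\epsilon_i+o(1))\,v_i/\theta ,
\]
whence $\epsilon_iv_i\sim\theta$. Summing over $i$ gives $e_N\sim(1-1/N)\,\theta$.

For $\beta=1$ we have $s=\eta_0\log t+O(1)$, and $\theta\asymp e^{-s/\eta_0}$ is integrable. By~\eqref{eq:top}, $g_N$ stays between $1/N$ and a constant. Since $-k_N'\asymp e^{-2\kappa_Ns}$, Eq.~\eqref{eq:finite} gives
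\[
e_N\asymp e^{-2\kappa_Ns}+\int_0^se^{-u/\eta_0}e^{-2\kappa_N(s-u)}\,\dd u\asymp t^{-\min(1,\,2\eta_0\kappa_N)}
\]
when $2\eta_0\kappa_N\ne1$. This proves (b).\qed

\end{document}
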